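# On the Price of Renegotiation in Distributed Model Predictive Consensus

Claude

*Autonomous unpublished manuscript*

### Abstract

In distributed model predictive consensus, agents choose a common equilibrium together with their inputs and revise this choice at every sampling instant. We ask what the revisions cost when the closed-loop trajectory is evaluated against the consensus point that is finally reached. We consider linear agents with quadratic costs, convex constraints and a terminal equality constraint, under exact negotiations and without disturbances. For agents that need no steady-state input, the worst-case ratio of realized to planned cost is asymptotic to $4T^4/(\pi^4j_0^2)$. Here $T$ is the horizon and $j_0$ is the first positive zero of the Bessel function of order zero. The upper bound is independent of the number of agents, their dynamics, weights and constraints. The matching examples use agents of order proportional to $T$. A quadratic penalty on the revisions keeps the worst-case ratio bounded if and only if its weight grows at least like $T^4$. Including the costs already incurred in each negotiation makes the ratio at most one.

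## I. Introduction

When vehicles with different capabilities have to meet, the choice of the meeting point can matter as much as the choice of the trajectories. Johansson et al. [2] therefore made the consensus point a variable of an optimal control problem and showed how agents can negotiate it. Keviczky and Johansson [1] repeated this negotiation in a receding horizon fashion and proved that the closed loop approaches the set of consensus equilibria. Joint optimization of the inputs and the consensus point remains in use as a means of improving performance. For example, Bai et al. [3] recently proved recursive feasibility and asymptotic consensus for a version with terminal costs.

The proof in [1] appears to contain a performance guarantee, since it shows that the closed-loop stage costs sum to at most the cost of the first plan. Each of these costs, however, is measured from a different consensus point. The criterion that the agents set out to minimize measures the whole trajectory from a single point, the one where they meet. The two quantities differ because every new negotiation ignores the effect of moving that point on the cost of the past. This is a time inconsistency in the sense of Strotz [8]; see [9] for other linear-quadratic instances. We call the worst-case ratio between the realized cost and the cost of the first plan the *price of renegotiation*.

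The closest performance results concern model predictive control (MPC) with artificial references [4]. Köhler et al. [5] bound the closed-loop cost relative to a prescribed target. They recover infinite-horizon optimality when an offset cost is scaled at least linearly with the horizon; see also [6]. Köhler, Müller and Allgöwer [7] extend this analysis to cooperative tasks whose solution is not prescribed, using a similarly scaled penalty on changes of the reference. These results cover nonlinear systems, but they concern a fixed plant and their constants depend on it. To our knowledge, neither a plant-independent bound nor a matching lower bound has been given for the scheme of [1], with or without a penalty.

We provide both for the linear-quadratic setting of [1], assuming exact negotiations and no disturbances. Let $\lambda\ge0$ be the weight of a quadratic penalty on revisions. Let $\kappa\ge1$ bound the full weight of an equilibrium relative to the weight of its state, so that $\kappa=1$ when no steady-state input is needed. We show that the price is asymptotic to

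$$
\Lambda=\frac{4}{\pi^4j_0^2}\,\frac{\kappa\,T^4}{1+2\lambda},\qquad j_0=2.4048\ldots, \tag{1}
$$

whenever $T$ and $\Lambda$ tend to infinity. The worst case is taken over agents of arbitrary order. For unconstrained scalar integrators and $\lambda=0$, it is of order $T^2$.

Section II defines the scheme and its price. Section III proves the upper bound, and Section IV constructs teams that match it. Section V studies two modifications, a Riccati terminal cost and the inclusion of past costs. Section VI works out a rendezvous example, and Section VII concludes.

## II. Problem Formulation

A *team* consists of $N\ge2$ agents

$$
x^i_{t+1}=A^ix^i_t+B^iu^i_t,\qquad y^i_t=C^ix^i_t\in\mathbb R^p,
$$

with closed convex constraint sets $\mathcal X^i,\mathcal U^i$, weights $Q^i,R^i\succ0$, and a closed convex set $\Theta\subseteq\mathbb R^p$ of consensus points. Symbols without an agent index denote stacked vectors, block diagonal matrices and product sets. We write $\|x\|_Q^2=x^{\mathsf T}Qx$.

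*Assumption 1:* For each $\theta\in\mathbb R^p$, agent $i$ has exactly one equilibrium pair $(x_e^i(\theta),u_e^i(\theta))$ with output $\theta$. This pair lies in $\mathcal X^i\times\mathcal U^i$ when $\theta\in\Theta$.

The maps $x_e$ and $u_e$ are then linear, and $x_e$ is injective. The stage cost of the team is

$$
V(x,u,\theta)=\|x-x_e(\theta)\|_Q^2+\|u-u_e(\theta)\|_R^2 .
$$

It induces two norms on consensus points,

$$
|\theta|_x^2=\|x_e(\theta)\|_Q^2,\qquad |\theta|_e^2=\|x_e(\theta)\|_Q^2+\|u_e(\theta)\|_R^2 .
$$

*Assumption 2:* $|\theta|_e^2\le\kappa|\theta|_x^2$ for all $\theta\in\mathbb R^p$.

This always holds for some $\kappa\ge1$. It holds with $\kappa=1$ if $u_e\equiv0$, as for chains of integrators.

*Problem 1:* Fix $T\ge2$ and $\lambda\ge0$. At time $t$, choose $u_{0,t},\dots,u_{T-1,t}$ and $\theta_t$ to solve

$$
\begin{aligned}
\min\quad&\sum_{k=0}^{T-1}V(x_{k,t},u_{k,t},\theta_t)+\lambda|\theta_t-\theta_{t-1}|_x^2\\
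\text{subj. to}\quad&x_{k+1,t}=Ax_{k,t}+Bu_{k,t}\in\mathcal X,\quad u_{k,t}\in\mathcal U,\quad 0\le k<T,\\
&x_{0,t}=x_t,\qquad x_{T,t}=x_e(\theta_t),\qquad\theta_t\in\Theta .
\end{aligned}\tag{2}
$$

The penalty is omitted at $t=0$. The agents apply $u_t=u_{0,t}$.

For $\lambda=0$ this is the scheme of [1, Section IV-A]. For every $\lambda$, the problem separates over the agents once $\theta_t$ is fixed, as the negotiation method of [2] requires. We assume that it is solved exactly and is feasible at $t=0$. The objective is strongly convex, so the solution is unique. Dropping its first input, appending $u_e(\theta_t)$ and keeping $\theta_t$ gives a feasible point at time $t+1$, which we call the *shifted plan*.

*Definition 1:* The *planned cost* $J_{\rm plan}$ is the optimal value at $t=0$. If $\theta_t\to\theta_\infty$, the *realized cost* is

$$
J_{\rm real}=\sum_{t=0}^\infty V(x_t,u_t,\theta_\infty).
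$$

Theorem 1 shows that this limit exists and that $J_{\rm real}$ is finite. No other constant consensus point gives a finite sum. Agents that execute their first plan without renegotiating incur exactly $J_{\rm plan}$.

*Definition 2:* The *price of renegotiation* $\rho(T,\lambda,\kappa)$ is the supremum of $J_{\rm real}/J_{\rm plan}$ over all teams satisfying Assumptions 1 and 2 and all feasible initial states with $J_{\rm plan}>0$.

## III. Performance Analysis

We first bound a weighted sum of the squared revisions

$$
d_t=|\theta_{t+1}-\theta_t|_x .
$$

A Hardy inequality then converts this estimate into a bound on the realized cost.

### A. Size of the Revisions

Define the errors of the optimal plan at time $t$ by

$$
e_{k,t}=\begin{bmatrix}Q^{1/2}(x_{k,t}-x_e(\theta_t))\\ R^{1/2}(u_{k,t}-u_e(\theta_t))\end{bmatrix}\quad(0\le k<T),\qquad e_{T,t}=0,
$$

and put $J_t=\sum_k\|e_{k,t}\|^2$. At time $t+1$, the shifted plan has errors $e_{k+1,t}$ and zero penalty. As in [1], this gives $J_{t+1}\le J_t-\|e_{0,t}\|^2$, and hence

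$$
\sum_{t\ge0}\|e_{0,t}\|^2\le J_{\rm plan}. \tag{3}
$$

To control the revisions, we weight the stages of the plan unequally. The sine weights below are adapted from those underlying the discrete Wirtinger inequalities [10] and the numerical radius bound for nilpotent contractions [11].

*Lemma 1:* Let Assumption 1 hold. For an integer $m\ge2$, put $\omega=\pi/(T+2m-1)$ and $\sigma=\cos^2\omega$. Then

$$
\sum_{t\ge0}\sigma^{-t}d_t^2\le\frac{m+1}{m-1}\,\frac{J_{\rm plan}}{1+2\lambda}. \tag{4}
$$

*Proof:* The objective of (2) is the squared norm of an affine function, and the feasible set is convex. At the optimum for time $t+1$, the derivative in the direction of the shifted plan is therefore nonnegative. This reads

$$
\sum_{k=0}^{T-1}\langle e_{k,t+1},\,e_{k,t+1}-e_{k+1,t}\rangle+\lambda d_t^2\le0. \tag{5}
$$

Since $x_{0,t+1}=x_{1,t}$, the first block of $e_{0,t+1}-e_{1,t}$ is $Q^{1/2}x_e(\theta_t-\theta_{t+1})$. Thus

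$$
d_t\le\|e_{0,t+1}-e_{1,t}\|. \tag{6}
$$

For $1\le k\le T$, set

$$
w_k=\cos\omega\,\frac{\sin((k+m-1)\omega)}{\sin((k+m)\omega)}
=\cos\omega\,\big(\cos\omega-\sin\omega\cot((k+m)\omega)\big).
$$

All angles lie in $(0,\pi)$, so the weights are positive and increasing. The three-term recurrence of the sine gives

$$
\sigma^{-1}w_k+w_{k+1}^{-1}=2,\qquad1\le k<T. \tag{7}
$$

Moreover, $m\omega<\pi/2$ and $(T+m-1)\omega=\pi-m\omega$, so

$$
\frac1{w_1}=1+\frac{\tan\omega}{\tan m\omega}\le1+\frac1m,\qquad
w_{T-1}\le\frac{\sin((m+1)\omega)}{\sin m\omega}\le1+\frac1m. \tag{8}
$$

Abbreviate $e=e_{k,t+1}$ and $\bar e=e_{k+1,t}$. For $1\le k<T$, Young's inequality and (7) yield

$$
2\langle e,e-\bar e\rangle\ge(2-w_{k+1}^{-1})\|e\|^2-w_{k+1}\|\bar e\|^2
=\sigma^{-1}w_k\|e\|^2-w_{k+1}\|\bar e\|^2 .
$$

For $k=0$, Young's inequality, (6) and (8) yield

$$
2\langle e,e-\bar e\rangle=2\|e-\bar e\|^2+2\langle\bar e,e-\bar e\rangle
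\ge\Big(1-\frac1m\Big)d_t^2-w_1\|\bar e\|^2 .
$$

Insert these estimates into (5). With $W_t=\sum_{k=1}^{T-1}w_k\|e_{k,t}\|^2$, and recalling that $e_{T,t}=0$, we obtain

$$
\sigma^{-1}W_{t+1}+\Big(1-\frac1m\Big)(1+2\lambda)\,d_t^2\le W_t .
$$

Multiply by $\sigma^{-t}$ and sum over $t$. The claim follows because $W_0\le(1+1/m)J_{\rm plan}$ by (8). $\square$

### B. Realized Cost

Let $\mathsf J_0,\mathsf J_1$ be the Bessel functions of the first kind, and let $j_0$ be the first positive zero of $\mathsf J_0$. Part (a) of the next lemma is a Hardy inequality of classical type. We include its proof by the usual Riccati substitution; see [12].

*Lemma 2:*

(a) If $Y$ is absolutely continuous on $[0,1]$, $Y(0)=0$ and $Y'\in L^2(0,1)$, then

$$
\int_0^1\frac{Y(r)^2}{r}\,dr\le\frac4{j_0^2}\int_0^1Y'(r)^2\,dr. \tag{9}
$$

Equality holds for $Y_*(r)=\sqrt r\,\mathsf J_1(j_0\sqrt r)$.

(b) Let $0<\sigma<1$, $d_t\ge0$ and $\sum_{t\ge0}\sigma^{-t}d_t^2\le D$. The tails $\ell_t=\sum_{s\ge t}d_s$ satisfy

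$$
\ell_0^2\le\frac D{1-\sigma},\qquad\sum_{t\ge0}\ell_t^2\le\frac{4D}{j_0^2\,\sigma(1-\sigma)^2}.
$$

*Proof:* (a) The function $Y_*$ is positive on $(0,1]$. It satisfies $Y_*'(r)=\frac{j_0}2\mathsf J_0(j_0\sqrt r)$ and $Y_*''=-j_0^2Y_*/(4r)$. With $\psi=Y_*'/Y_*$, it follows that

$$
(Y')^2-\frac{j_0^2}{4r}Y^2=(Y'-\psi Y)^2+(\psi Y^2)'.
$$

The last term integrates to zero. Indeed, $\psi(1)=0$, while near zero $\psi(r)=O(1/r)$ and $Y(r)^2\le r\int_0^r(Y')^2=o(r)$. The square vanishes for $Y=Y_*$.

(b) The first bound is the Cauchy–Schwarz inequality. For the second, let $Y$ interpolate linearly between the values $Y(\sigma^{t+1})=\ell_t$, with $Y(0)=0$ and $Y=\ell_0$ on $[\sigma,1]$. Then

$$
\int_0^1(Y')^2\,dr=\sum_{t\ge0}\frac{d_t^2}{\sigma^{t+1}(1-\sigma)}\le\frac D{\sigma(1-\sigma)}.
$$

On $[\sigma^{t+1},\sigma^t]$ we have $Y\ge\ell_t$. The left side of (9) is therefore at least $\ln(1/\sigma)\sum_t\ell_t^2\ge(1-\sigma)\sum_t\ell_t^2$. $\square$

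*Theorem 1:* Let Assumptions 1 and 2 hold, and let (2) be feasible at $t=0$. Then $\theta_t$ converges to some $\theta_\infty\in\Theta$, and $x_t\to x_e(\theta_\infty)$. For every integer $m\ge2$, with $\omega=\pi/(T+2m-1)$,

$$
\Big(\sum_{t\ge0}|\theta_{t+1}-\theta_t|_x\Big)^2\le\frac{m+1}{m-1}\,\frac{J_{\rm plan}}{(1+2\lambda)\sin^2\omega}, \tag{10}
$$

$$
J_{\rm real}\le\left(1+\frac{2}{j_0\cos\omega\,\sin^2\omega}\sqrt{\frac{m+1}{m-1}\,\frac{\kappa}{1+2\lambda}}\right)^{2}J_{\rm plan}. \tag{11}
$$

*Proof:* Lemmas 1 and 2(b) give (10). Hence $\theta_t$ converges in the closed set $\Theta$, and $|\theta_t-\theta_\infty|_x\le\ell_t$. By Assumption 2,

$$
V(x_t,u_t,\theta_\infty)^{1/2}\le\|e_{0,t}\|+|\theta_t-\theta_\infty|_e\le\|e_{0,t}\|+\sqrt\kappa\,\ell_t .
$$

Minkowski's inequality and (3) give

$$
\sqrt{J_{\rm real}}\le\sqrt{J_{\rm plan}}+\Big(\kappa\sum_{t\ge0}\ell_t^2\Big)^{1/2}. \tag{12}
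$$

Now (11) follows from (4) and Lemma 2(b). Since $J_{\rm real}$ is finite and $Q\succ0$, the state converges to $x_e(\theta_\infty)$. $\square$

*Remark 1:* For $\lambda=0$ and $\kappa=J_{\rm plan}=1$, the estimate (4) leaves room for about $T^2$ revisions of size $1/T$. If these were aligned, the consensus point would stay at a distance of order $T$ from its limit for about $T^2$ steps. This accounts for the fourth power. The next section shows that exact optimization on a time-invariant plant can produce such behavior.

## IV. Worst-Case Teams

### A. Realizing a Prescribed Sequence of Plans

We prescribe the planned errors first and then construct agents for which these plans are optimal.

*Lemma 3:* Let $M\in\mathbb R^{p\times p}$ be invertible with spectral radius less than one, and let $\xi_t=M^t\xi_0$ for $t\in\mathbb Z$. Let $F_0,\dots,F_T$ be matrices of equal size with $p$ columns and $F_0=F_T=0$. Put $G_k=F_kM-F_{k+1}$, and assume that

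(A1) $\ \sum_{k=0}^{T-1}G_k^{\mathsf T}G_k\succ0$,

(A2) $\ \sum_{k=0}^{T-1}G_k^{\mathsf T}F_kM+\lambda F_1^{\mathsf T}F_1=0$,

(A3) $\ \lambda F_1\xi_{-1}=0$.

Put $\zeta_t=F_1\sum_{s\ge t}\xi_s$. For every $\kappa\ge1$ and $N\ge2$, there are an initial state and a family of teams, indexed by $\varepsilon>0$, with the following properties. Each team has $N$ controllable, unconstrained agents of order $pT$, has $\Theta=\mathbb R^p$, and satisfies Assumptions 1 and 2. As $\varepsilon\to0$,

$$
J_{\rm plan}\to\sum_{k=0}^{T-1}\|F_k\xi_0\|^2,\qquad
\liminf J_{\rm real}\ge\kappa\sum_{t\ge0}\|\zeta_t\|^2,\qquad
\liminf|\theta_\infty-\theta_0|_x\ge\|\zeta_0\|. \tag{13}
$$

*Proof:* Each agent is a delay line with state $x^i_t=(\eta^i_{t-1},\dots,\eta^i_{t-T})$ and output $y^i_t=\eta^i_{t-T}\in\mathbb R^p$, where

$$
\eta^i_t=\eta^i_{t-1}+u^i_t\quad\text{if }\kappa=1,\qquad\eta^i_t=u^i_t\quad\text{if }\kappa>1 .
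$$

Both systems are controllable, and $x^i_e(\theta)=(\theta,\dots,\theta)$. The equilibrium input is $0$ in the first case and $\theta$ in the second. The terminal constraint forces the planned values $\eta^i_t,\dots,\eta^i_{t+T-1}$ to equal the consensus point. That point is thus the only free variable in (2), and in closed loop $\eta^i_t=\theta_t$ for $t\ge0$.

For the first agent, write $\Delta_s=\eta^1_s-\eta^1_{s-1}$ and define a linear map $L$ by

$$
Lx^1_t=-G_0\eta^1_{t-1}+\sum_{l=1}^{T-1}G_l\Delta_{t-l}.
$$

Since $G_0=-F_1$, we have $Lx_e^1(\theta)=F_1\theta$. Choose

$$
Q^1=L^{\mathsf T}L+\varepsilon I,\qquad Q^i=\varepsilon I\quad(i\ge2).
$$

If $\kappa=1$, take $R^i=\varepsilon I$. If $\kappa>1$, define $R^i$ by $\|\theta\|_{R^i}^2=(\kappa-1)\|x^i_e(\theta)\|_{Q^i}^2$. In the latter case the input cost of every feasible plan is zero. In both cases Assumptions 1 and 2 hold.

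Choose the initial state of the first agent so that $\Delta_s=\xi_{s-1}$ for $-T<s<0$. The other initial states are arbitrary.

We first compute the closed loop for $\varepsilon=0$. A plan made at time $t$ with consensus point $\theta$ has $\Delta_t=\theta-\eta^1_{t-1}$ and no later increments. Therefore

$$
L\big(x^1_{k,t}-x^1_e(\theta)\big)=\sum_{l=k}^{T-1}G_l\Delta_{t+k-l},\qquad0\le k<T. \tag{14}
$$

The objective is the sum of the squared norms of (14), plus $\lambda\|F_1\Delta_t\|^2$ if $t\ge1$. By (A1), it is strongly convex in $\theta$.

Suppose that $\Delta_s=\xi_{s-1}$ for $-T<s<t$, and consider the choice $\Delta_t=\xi_{t-1}$. Since

$$
G_l\xi_{t+k-l-1}=F_l\xi_{t+k-l}-F_{l+1}\xi_{t+k-l-1},
$$

the sum (14) telescopes to $F_k\xi_t$. For $t\ge1$, half the gradient of the objective is then

$$
\Big(\sum_kG_k^{\mathsf T}F_kM+\lambda F_1^{\mathsf T}F_1\Big)\xi_{t-1},
$$

which vanishes by (A2). At $t=0$ the penalty term is absent, but (A3) shows that this does not change the gradient. The choice is therefore optimal. By induction,

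$$
\theta_{t+1}-\theta_t=\xi_t,\qquad L\big(x_t^1-x^1_e(\theta_t)\big)=F_0\xi_t=0\qquad(t\ge0,\ \varepsilon=0). \tag{15}
$$

Now let $\varepsilon\to0$. Each $\theta_t$ minimizes a quadratic whose Hessian stays positive definite in the limit. By induction on $t$, the quantities $\theta_t$ and $x_t$ converge to their values at $\varepsilon=0$. So does $J_{\rm plan}$, which proves the first claim in (13).

For $\varepsilon>0$, we have $\|F_1(\theta_{s+1}-\theta_s)\|\le d_s$. Lemma 1 bounds $d_s$ by a summable geometric sequence that is independent of small $\varepsilon$. By (15) and dominated convergence, $F_1(\theta_\infty-\theta_t)\to\zeta_t$ for every $t$. The case $t=0$ proves the third claim. Finally,

$$
V(x_t,u_t,\theta_\infty)\ge\big\|L(x^1_t-x^1_e(\theta_t))+F_1(\theta_t-\theta_\infty)\big\|^2+(\kappa-1)\|F_1(\theta_t-\theta_\infty)\|^2,
$$

and the right side tends to $\kappa\|\zeta_t\|^2$. Fatou's lemma proves the second claim. $\square$

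### B. The Sharp Constant

*Theorem 2:* For every $\delta\in(0,1)$, there are integers $p$ and $T_0$ with the following property. For all $T\ge T_0$, $\lambda\ge0$, $\kappa\ge1$ and $N\ge2$, there are a team of $N$ controllable, unconstrained agents of order $pT$ satisfying Assumptions 1 and 2, and an initial state, such that

$$
J_{\rm real}\ge(1-\delta)\,\Lambda\,J_{\rm plan}>0, \tag{16}
$$

where $\Lambda$ is given by (1). There are also such a team and initial state with

$$
|\theta_\infty-\theta_0|_x^2\ge(1-\delta)\,\frac{T^2}{\pi^2(1+2\lambda)}\,J_{\rm plan}>0. \tag{17}
$$

*Proof:* Fix a nonzero polynomial $\phi(r)=\sum_{n=1}^p\phi_nr^{n-1}$ with $\phi(1)=0$, and let $Y(r)=\int_0^r\phi$. All constants implied by $O(\cdot)$ depend only on $p$ and $\phi$. Put

$$
a=\frac{\pi^2}{T^2},\qquad M=\mathbf{diag}(e^{-a},e^{-2a},\dots,e^{-pa}),\qquad\xi_0=(\phi_1,\dots,\phi_p)^{\mathsf T}.
$$

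Define two scalar profiles by $v_0=h_0=0$ and

$$
v_k=\sqrt{\frac2{T-1}}\,\sin\frac{\pi(k-1)}{T-1},\qquad h_k=\frac{T-k}{T-1},\qquad1\le k\le T.
$$

The first profile will hold almost all of the planned cost, and the second will move the consensus point. With a matrix $P\succ0$ still to be determined, and with $\mathbf 1$ the vector of ones, set

$$
F_k=\begin{bmatrix}v_kP^{1/2}\\h_k\mathbf 1^{\mathsf T}\end{bmatrix}M^k,\qquad\text{so that}\qquad
G_k=\begin{bmatrix}(v_k-v_{k+1})P^{1/2}\\(h_k-h_{k+1})\mathbf 1^{\mathsf T}\end{bmatrix}M^{k+1}.
$$

Then $F_0=F_T=0$. Since $v_1=0$ and $h_1=1$, we have $F_1\xi_{-1}=(0,\phi(1))=0$, which gives (A3). Condition (A1) holds whenever $P\succ0$ and $T\ge3$, because the upper block of $G_1$ is then invertible.

We now solve (A2) for $P$. For $b=v$ or $b=h$, let

$$
f_b(z)=\sum_{k=0}^{T-1}b_k(b_k-b_{k+1})z^{k+1}.
$$

The $(n,n')$ entry of (A2) reads

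$$
P_{nn'}f_v(z)+f_h(z)+\lambda z=0,\qquad z=e^{-(n+n')a}. \tag{18}
$$

Summation by parts, with $b_0=b_T=0$, gives

$$
2f_b(z)=\sum_{k=0}^{T-1}(b_k-b_{k+1})^2z^{k+1}-(1-z)\sum_{k=0}^{T-1}b_k^2z^k .
$$

For the values of $z$ in (18), we have $z^k=1+O(1/T)$ for $0\le k\le T$, and $1-z=(n+n')a+O(a^2)$. The profiles satisfy

$$
\sum_kv_k^2=1,\qquad\sum_k(v_k-v_{k+1})^2=2-2\cos\frac\pi{T-1}=a\,(1+O(1/T)),
$$

$$
\sum_kh_k^2\le T,\qquad\sum_k(h_k-h_{k+1})^2=1+\frac1{T-1}.
$$

Consequently,

$$
2f_v(z)=-a\,\big(n+n'-1+O(1/T)\big),\qquad2f_h(z)=1+O(1/T).
$$

For large $T$, equation (18) thus defines a symmetric matrix with entries

$$
P_{nn'}=\frac{1+2\lambda}a\left(\frac1{n+n'-1}+O(1/T)\right). \tag{19}
$$

The numbers $1/(n+n'-1)$ form the Hilbert matrix, which is the Gram matrix of $1,r,\dots,r^{p-1}$ in $L^2(0,1)$. Hence $P\succ0$ for all $T$ beyond a threshold that depends only on $p$, and Lemma 3 applies.

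It remains to evaluate (13). For $0\le k\le T$ we have $\xi_k=\xi_0+O(1/T)$. By (19),

$$
\sum_k\|F_k\xi_0\|^2=\sum_kv_k^2\,\xi_k^{\mathsf T}P\xi_k+O(T)=\frac{1+2\lambda}a\left(\int_0^1\phi^2\,dr+O(1/T)\right). \tag{20}
$$

The upper block of $\zeta_t$ is zero, and its last entry is $\sum_n\phi_ne^{-nat}/(e^{na}-1)$. Therefore

$$
\begin{aligned}
\sum_{t\ge0}\|\zeta_t\|^2&=\sum_{n,n'}\frac{\phi_n\phi_{n'}}{(e^{na}-1)(e^{n'a}-1)(1-e^{-(n+n')a})}\\
&=\frac1{a^3}\left(\sum_{n,n'}\frac{\phi_n\phi_{n'}}{nn'(n+n')}+O(a)\right)
=\frac1{a^3}\left(\int_0^1\frac{Y^2}r\,dr+O(a)\right).
\end{aligned}
$$

Together with (13) and (20), this yields

$$
\liminf_{\varepsilon\to0}\frac{J_{\rm real}}{J_{\rm plan}}\ge\frac{\kappa\,T^4}{\pi^4(1+2\lambda)}\left(\frac{\int_0^1Y^2r^{-1}\,dr}{\int_0^1\phi^2\,dr}+O(1/T)\right). \tag{21}
$$

By (9), the quotient of integrals depends continuously on $\phi\in L^2(0,1)\setminus\{0\}$. It equals $4/j_0^2$ at $\phi=Y_*'$. Polynomials vanishing at $1$ are dense in $L^2(0,1)$, so we can choose $\phi$ to make the quotient exceed $(1-\delta/2)\,4/j_0^2$. Taking $T_0$ large, and then $\varepsilon$ small for the given $T,\lambda,\kappa,N$, proves (16).

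Similarly, $\|\zeta_0\|^2=a^{-2}\big((\int_0^1\phi\,dr)^2+O(a)\big)$. Choosing $\phi$ close to the constant $1$ in $L^2(0,1)$, and using (13) and (20), proves (17). Padding with zero coefficients gives a common $p$ for the two claims. $\square$

*Corollary 1:* As $T\to\infty$, uniformly in $\lambda\ge0$ and $\kappa\ge1$,

$$
(1-o(1))\sqrt\Lambda\le\sqrt{\rho(T,\lambda,\kappa)}\le1+(1+o(1))\sqrt\Lambda .
$$

In particular, the scheme of [1] satisfies

$$
\lim_{T\to\infty}\frac{\rho(T,0,\kappa)}{T^4}=\frac{4\kappa}{\pi^4j_0^2}.
$$

For fixed $\kappa$ and weights $\lambda_T\ge0$, the sequence $\rho(T,\lambda_T,\kappa)$ is bounded if and only if $\liminf_{T\to\infty}\lambda_T/T^4>0$.

*Proof:* The lower bound is (16). The upper bound is (11) with $m=\lceil\sqrt T\rceil$, for which $\omega\sim\pi/T$. The remaining statements follow from these two bounds. $\square$

The same choice of $m$, together with (17), shows that (10) is asymptotically sharp as well.

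*Remark 2:* The plans of each constructed team are uniformly bounded in time. A large box $\Theta$ and sufficiently large boxes $\mathcal X^i,\mathcal U^i$ can therefore be imposed without changing the closed loop. The lower bound thus also holds with compact $\Theta$, polyhedral constraints and interior equilibria, as in [1]. For $\lambda=0$, the condition $\phi(1)=0$ is unnecessary. The choice $\phi=1$ makes the quotient in (21) equal to $1/2$, so a scalar consensus variable already produces the order $T^4$.

## V. Two Modifications of the Scheme

### A. Riccati Terminal Cost

A common alternative to the terminal equality constraint is the terminal cost

$$
q(x,\theta)=\|x-x_e(\theta)\|_S^2,
$$

where $S\succ0$ is the stabilizing solution of the algebraic Riccati equation for $(A,B,Q,R)$; see, e.g., [3, Remark 7]. Without constraints, $J_{\rm plan}$ is then the exact infinite-horizon optimum over all inputs and consensus points, for every $T$. Nevertheless, any revision of the consensus point makes the closed loop strictly suboptimal.

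*Proposition 1:* Let Assumption 1 hold, let $(A,B)$ be stabilizable, and suppose that there are no state or input constraints, $\Theta=\mathbb R^p$ and $\lambda=0$. Replace the terminal constraint in (2) by the cost $q(x_{T,t},\theta_t)$. Then $\theta_t$ converges and

$$
J_{\rm real}=J_{\rm plan}+\|x_e(\theta_0-\theta_\infty)\|_S^2+\sum_{t\ge0}|\theta_t-\theta_\infty|_e^2. \tag{22}
$$

*Proof:* By dynamic programming, $\theta_t$ minimizes $q(x_t,\cdot)$, and $u_t$ is the optimal regulator input for the target $\theta_t$. The first fact gives

$$
q(x_t,\theta)=q(x_t,\theta_t)+\|x_e(\theta-\theta_t)\|_S^2. \tag{23}
$$

Consider $V(x_t,u_t,\theta)+q(x_{t+1},\theta)-q(x_t,\theta)$ as a quadratic function of $\theta$. By Bellman's equation, it is nonnegative and vanishes at $\theta_t$. Its quadratic part is $|\theta|_e^2$. Hence

$$
V(x_t,u_t,\theta)+q(x_{t+1},\theta)-q(x_t,\theta)=|\theta-\theta_t|_e^2. \tag{24}
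$$

Taking $\theta=\theta_t$ and using $Q\succ0$ shows that $q(x_{t+1},\theta_t)\le c\,q(x_t,\theta_t)$ for a constant $c<1$. By (23), both $q(x_t,\theta_t)$ and the revisions then decay geometrically. Thus $\theta_t$ converges and $q(x_t,\theta_\infty)\to0$. Sum (24) over $t$ with $\theta=\theta_\infty$, and apply (23) at $t=0$. $\square$

Section VI shows that this variant has no plant-independent bound on $J_{\rm real}/J_{\rm plan}$ at any horizon, even for $\kappa=1$.

### B. Accounting for Past Costs

The inconsistency is removed by the standard device of carrying the accumulated cost as part of the state. Here that cost is a function of the consensus point. We replace the objective of (2) by

$$
\sum_{s=0}^{t-1}V(x_s,u_s,\theta_t)+\sum_{k=0}^{T-1}V(x_{k,t},u_{k,t},\theta_t) \tag{25}
$$

and keep all constraints, including the terminal one. Up to a constant, the first sum equals $t\,V(\bar x_t,\bar u_t,\theta_t)$, where bars denote averages over the past. Each agent therefore needs to store only the running means of its own state and input, and the problem still separates over the agents.

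*Proposition 2:* Let Assumption 1 hold, and let (2) be feasible at $t=0$. With the objective (25), $\theta_t$ converges, $x_t\to x_e(\theta_\infty)$, and $J_{\rm real}\le J_{\rm plan}$.

*Proof:* At time $t+1$, the shifted plan has the same objective value as the optimal plan at time $t$. The optimal values are therefore nonincreasing, and

$$
\sum_{s<t}V(x_s,u_s,\theta_{t'})\le J_{\rm plan}\qquad\text{for all }t\le t'. \tag{26}
$$

Applying this to both $\theta_t$ and $\theta_{t'}$, the triangle inequality gives $\sqrt t\,|\theta_t-\theta_{t'}|_e\le2\sqrt{J_{\rm plan}}$. Hence $\theta_t$ is a Cauchy sequence. Letting first $t'\to\infty$ and then $t\to\infty$ in (26) proves the cost bound, which implies convergence of the state. $\square$

Freezing the consensus point at $\theta_0$ gives the same cost bound. The objective (25), however, retains the full feasible set of (2), and it requires no tuning.

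## VI. Example of a Rendezvous of Integrators

Consider unconstrained scalar agents $x^i_{t+1}=x^i_t+u^i_t$ with $y^i_t=x^i_t$, $\Theta=\mathbb R$ and $\lambda=0$, so that $\kappa=1$. Under either terminal condition, the optimal cost of agent $i$ for a given $\theta$ has the form $S_i(x^i-\theta)^2$, and its first input is $-K_i(x^i-\theta)$.

We take a slow agent, which cares mainly about control effort, and an agile one:

$$
Q^1=2\epsilon^2,\quad R^1=2(1-\epsilon),\quad x_0^1=1,\qquad Q^2=1,\quad R^2=2,\quad x_0^2=0,
$$

where $0<\epsilon<1$. Put

$$
\beta=\frac{S_1}{S_1+S_2},\qquad\alpha=K_1(1-\beta)+K_2\beta .
$$

Then $\theta_t=\beta x^1_t+(1-\beta)x^2_t$. The gap between the agents is $(1-\alpha)^t$, and the second agent covers the fraction $K_2\beta$ of it in each step. Counting only the state cost of that agent in $J_{\rm real}$, we find

$$
\theta_0=\beta,\qquad\theta_\infty=\frac{K_2\beta}\alpha,\qquad J_{\rm plan}=\beta S_2,\qquad J_{\rm real}\ge\frac{\theta_\infty^2}{2\alpha}. \tag{27}
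$$

With the Riccati terminal cost, $(S_1,K_1)=(2\epsilon,\epsilon)$ and $(S_2,K_2)=(2,1/2)$. Hence $\theta_0=\epsilon/(1+\epsilon)$, $\theta_\infty=1/3$, and

$$
\frac{J_{\rm real}}{J_{\rm plan}}\ge\frac1{54\,\epsilon^2}
$$

for every horizon. For $\epsilon=0.01$, the agents first agree to meet at $0.0099$, at a cost of $0.0198$. A long sequence of small concessions moves the meeting point to $1/3$. By (22), the realized cost is about $3.78$, or roughly $191$ times the optimum.

With the terminal equality constraint, the dependence on the horizon is given by

$$
K_i(1)=1,\qquad S_i(T)=Q^i+R^iK_i(T),\qquad\frac1{K_i(T+1)}=1+\frac{R^i}{S_i(T)}. \tag{28}
$$

For fixed $T$, we have $(S_1,K_1)\to(2/T,1/T)$ as $\epsilon\to0$. Also, $(S_2,K_2)\to(2,1/2)$ as $T\to\infty$. By (27), the worst-case ratio for two integrators is at least $(1-o(1))\,T^2/54$.

No team of unconstrained scalar integrators exceeds this order. For any number of agents and any weights, (28) implies $1/T\le K_i\le1$ and $S_i\ge Q^i$. With $\sigma=(1-1/T)^2$, it follows that

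$$
J_{t+1}+d_t^2\le\sum_iS_i(x^i_{t+1}-\theta_t)^2\le\sigma J_t,
$$

so $\sum_t\sigma^{-t}d_t^2\le\sigma J_{\rm plan}$. Since $1-\sigma\ge1/T$, Lemma 2(b) and (12) give

$$
J_{\rm real}\le(1+2T/j_0)^2J_{\rm plan}.
$$

## VII. Conclusions

For linear-quadratic teams with convex constraints, a terminal equality constraint, exact negotiations and no disturbances, the worst-case price of renegotiating the consensus point is asymptotic to $4\kappa T^4/(\pi^4j_0^2)$. A quadratic penalty on the revisions bounds the price uniformly over all plants with a given $\kappa$ exactly when its weight is at least of order $T^4$. This is compatible with the linear scaling in [5], [7], where the plant is fixed as the horizon grows. Including past costs in the negotiation guarantees the planned cost.

Our extremal agents have order proportional to $T$, whereas unconstrained scalar integrators have a price of order $T^2$. We have not determined the price for intermediate orders, nor under disturbances or interrupted negotiations.
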